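# A Short Proof of the Capacity Scaling Bound for Scalable M-convex Submodular Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moriguchi and Murota showed that capacity scaling solves the M-convex submodular flow problem in $\mathrm O(Fn^4\log C)$ time when the boundary cost is scalable and has a bounded domain, and the zero flow is feasible. Here the graph has $n$ vertices and $\mathrm O(n^2)$ arcs, $C$ bounds the capacities and the diameter of the domain, and $F$ is the time for one evaluation of the boundary cost. We give a short proof that assumes nothing from discrete convex analysis beyond the definition of an M-convex function. The proof follows a single invariant, the minimality of a Lagrangian. The local optimality criterion and the passage from one scale to the next both rest on one reoptimization lemma: after a lower bound is relaxed by one unit, one exchange restores optimality.

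**Key words.** M-convex function; submodular flow; capacity scaling; exchange axiom

## 1 Introduction

In the M-convex submodular flow problem of Murota [15], an integer flow pays a linear cost on the arcs and an M-convex cost $f$ on its boundary. When $f$ takes only the values $0$ and $+\infty$, this is the submodular flow problem of Edmonds and Giles [2].

Capacity scaling goes back to Edmonds and Karp [3]. It was carried over to submodular flows by Iwata [7] and by Fleischer, Iwata and McCormick [4]. For general M-convex costs, polynomial algorithms were given by Iwata and Shigeno [9] and by Iwata, Moriguchi and Murota [8]. The latter algorithm solves maximum submodular flow problems to update its potential.

Moriguchi and Murota [10] treated *scalable* costs, those for which $x\mapsto f(\alpha x)$ is M-convex for every positive integer $\alpha$. Assuming a bounded domain, a feasible zero flow and $\mathrm O(n^2)$ arcs, they obtained the bound $\mathrm O(Fn^4\log C)$. Theirs is the only proof of this bound that we know. It draws on the following results:

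- the local optimality criterion for M-convex functions [14];
- a proximity theorem and a minimization algorithm [11];
- the optimality condition for M-convex submodular flows [15];
- the no-shortcut lemma for base polyhedra [5] together with the M-convexity of sets of minimizers, or alternatively a lemma on unique minimum-weight matchings [12].

The purpose of this note is to prove the same bound (Theorem 4.2) without importing any of these. The exchange axiom is invoked at four places, all in Section 2.2, and the only outside tools are Dijkstra's algorithm and breadth-first search. There are three simplifications.

First, one reoptimization lemma replaces both the local optimality criterion and the minimization algorithm. Passing to a finer scale becomes a fixed list of $n(n-1)$ greedy steps, which also bounds the discrepancy that the passage creates. Only a one-sided proximity estimate for the factor two is needed.

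Second, the invariant is that the current solution minimizes a Lagrangian. This survives a change of scale in an evident way, and it makes optimality at the end immediate. Comparison with the zero flow shows that an augmenting path exists at every scale, a point left implicit in [10].

Third, the no-shortcut property is proved directly for minimizers, with one exchange for each induction step. Base polyhedra, exchange capacities and matchings do not appear.

The theorem and the outline of the algorithm are due to [10], whose augmentations are related to those of [13]. Our lemmas are forms of known facts, and what we contribute is the shorter derivation. The greedy step descends from Dress and Wenzel [1] and from the minimizer cut property and lower-bound algorithms of [11, 16, 17]. Harks, Klimm and Peis [6] study reoptimization by single exchanges for separable costs. The counting idea in Lemma 2.3 comes from the proximity theorem of [11], and Lemma 2.4 is a version of the no-shortcut lemma [5].

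## 2 M-convex Submodular Flow

### 2.1 M-convex Function

Let $V$ be a set of $n$ elements, $\chi_v$ the unit vector of $v\in V$, and $\mathbf 1$ the all-one vector. For $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$, write $\operatorname{dom}g=\{x\mid g(x)<+\infty\}$. The function $g$ is *M-convex* if its domain is nonempty and the following holds.

**(M-EXC)** Whenever $y,z\in\operatorname{dom}g$ and $y(u)>z(u)$, there is $w$ with $y(w)<z(w)$ such that
$$g(y)+g(z)\ \ge\ g(y-\chi_u+\chi_w)+g(z+\chi_u-\chi_w).$$

We refer to this as *exchanging $(y,z)$ at $u$*. The axiom is unaffected by translation, by multiplication by a positive constant, and by passing to $g[-p](x)=g(x)-\langle p,x\rangle$ for $p\in\mathbf R^V$. We call $g$ *scalable* if $g^\alpha(x)=g(\alpha x)$ is M-convex for all positive integers $\alpha$.

### 2.2 Greedy Steps and Exchanges

In this subsection $g$ is M-convex, and its domain is bounded and lies in the hyperplane $\sum_v x(v)=0$.

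A *greedy step at $u$* replaces $y\in\operatorname{dom}g$ by a point of least $g$-value among the points $y-\chi_u+\chi_v$ $(v\in V)$. The choice $v=u$ is allowed, and ties are broken arbitrarily.

**Lemma 2.1.** *Let $b\in\mathbf Z^V$, and let $y\in\operatorname{dom}g$ minimize $g$ on $\{z\mid z\ge b\}$. Then a greedy step at $u$ takes $y$ to a minimizer $y'$ of $g$ on $\{z\mid z\ge b-\chi_u\}$.*

*Proof.* Clearly $y'\ge b-\chi_u$ and $g(y')\le g(y)$. So it suffices to compare $y'$ with points $z\in\operatorname{dom}g$ such that $z\ge b-\chi_u$ and $z(u)=b(u)-1$. Exchanging $(y,z)$ at $u$ gives $w$ with $z(w)>y(w)\ge b(w)$. Hence $z+\chi_u-\chi_w\ge b$, and
$$g(y)+g(z)\ \ge\ g(y-\chi_u+\chi_w)+g(z+\chi_u-\chi_w)\ \ge\ g(y')+g(y).\qquad\square$$

A point $x\in\operatorname{dom}g$ is the only point $z$ of the domain with $z\ge x$. By Lemma 2.1, therefore:

$(*)$ *Starting from $x$, any sequence of greedy steps with $k(u)$ steps at each $u$ ends at a minimizer of $g$ on $\{z\mid z\ge x-k\}$.*

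**Corollary 2.2.** *If $x\in\operatorname{dom}g$ and $g(x)\le g(x-\chi_u+\chi_v)$ for all $u,v$, then $x$ minimizes $g$.*

*Proof.* Staying at $x$ is a greedy step at every $u$. Apply $(*)$ with $k$ large. $\square$

A *sweep* consists of $n-1$ greedy steps at each element of $V$, in any order. It uses $\mathrm O(n^3)$ function values and moves the point by at most $2n(n-1)$ in the $\ell_1$-norm.

**Lemma 2.3.** *Let $x\in\operatorname{dom}g$ satisfy $g(x)\le g(x-2\chi_u+2\chi_v)$ for all $u,v$. Then every minimizer $y$ of $g$ that is $\ell_1$-nearest to $x$ satisfies $y\ge x-(n-1)\mathbf 1$. Consequently, by $(*)$, a sweep from $x$ ends at a minimizer of $g$.*

*Proof.* Translate so that $x=\mathbf 0$. Fix $u$ and put $\delta_v=\chi_v-\chi_u$. Among the minimizers of $g$ on
$$Z=\{z\mid z(v)\ge0\text{ for all }v\ne u\},$$
choose $z$ with $z(u)$ largest.

Suppose that $z(v)\ge2$ for some $v\ne u$. Then $g(z-\delta_v)>g(z)$ by the choice of $z$. For $j=0$ and then $j=1$, exchange $(z,j\delta_v)$ at $v$. The vector $z-j\delta_v$ can be negative only at $u$, so
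$$g(z)+g(j\delta_v)\ \ge\ g(z-\delta_v)+g((j+1)\delta_v).$$
This yields $g(\mathbf 0)>g(\delta_v)>g(2\delta_v)$, against the hypothesis. Thus $z(v)\in\{0,1\}$ for all $v\ne u$, and so $-(n-1)\le z(u)\le0$.

Suppose now that $y(u)<z(u)$. Exchanging $(z,y)$ at $u$ gives $w$ with $y(w)>z(w)\ge0$ and
$$g(z)+g(y)\ \ge\ g(z+\delta_w)+g(y-\delta_w).$$
Since $z+\delta_w\in Z$, the point $y-\delta_w$ also minimizes $g$. It is nearer to $\mathbf 0$ than $y$, because $y(u)<0<y(w)$. This contradiction shows that $y(u)\ge z(u)\ge-(n-1)$. $\square$

**Lemma 2.4.** *Let $x$ minimize $g$, let $u_1,\dots,u_k$ be distinct, and let $v_i\ne u_i$ for each $i$. Suppose that $x-\chi_{u_j}+\chi_{v_i}$ minimizes $g$ when $j=i$, and does not when $j<i$. Then $x+\sum_{i=1}^k(\chi_{v_i}-\chi_{u_i})$ minimizes $g$.*

*Proof.* Assume inductively that $y=x+\sum_{j<i}(\chi_{v_j}-\chi_{u_j})$ is a minimizer, and let $z=x-\chi_{u_i}+\chi_{v_i}$. The vector $y-z$ is positive at $u_i$ and can be negative only at $u_1,\dots,u_{i-1},v_i$. Exchanging $(y,z)$ at $u_i$ gives one of these elements, say $w$, for which both $y-\chi_{u_i}+\chi_w$ and $x-\chi_w+\chi_{v_i}$ are minimizers. The second point rules out $w=u_j$ with $j<i$. So $w=v_i$, and the first point completes the induction. $\square$

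### 2.3 M-convex Submodular Flow Problem

We are given a directed graph $G=(V,A)$ with $m$ arcs, bounds $\underline c,\overline c\in\mathbf Z^A$, costs $\gamma\in\mathbf R^A$, and an M-convex function $f$. For $\xi\in\mathbf Z^A$, let $\partial\xi(v)$ be the flow leaving $v$ minus the flow entering $v$. The problem is to
$$\text{minimize}\quad\Gamma(\xi)=\langle\gamma,\xi\rangle+f(\partial\xi)\quad\text{subject to}\quad\xi\in\mathbf Z^A,\ \ \underline c\le\xi\le\overline c,\ \ \partial\xi\in\operatorname{dom}f.$$
We make the same assumptions as [10]; Remark 4.3 removes the one on the arc bounds.

**(A)** The domain of $f$ is bounded, lies in the hyperplane $\sum_vx(v)=0$, and contains $\mathbf 0$. Moreover, $\underline c\le\mathbf 0\le\overline c$.

A *state* is a pair $(\xi,x)$ with $\xi\in\mathbf Z^A$, $\underline c\le\xi\le\overline c$ and $x\in\operatorname{dom}f$. Its *excess* is $e=x-\partial\xi$, whose entries sum to zero. For a potential $p\in\mathbf R^V$, define the Lagrangian
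$$L_p(\xi,x)=\langle\gamma,\xi\rangle+f(x)-\langle p,e\rangle=\sum_{a\in A}\gamma_p(a)\xi(a)+f[-p](x),\tag{2.1}$$
where $\gamma_p(a)=\gamma(a)+p(u)-p(v)$ for an arc $a$ from $u$ to $v$. A state is *$p$-minimal* if it minimizes $L_p$ over all states. On states of zero excess, $L_p$ equals $\Gamma$. Hence **a $p$-minimal state of zero excess gives an optimal flow.**

A *move from $u$ to $v$* is any of the following operations, provided that its result is again a state:

1. increase $\xi$ by one on an arc from $u$ to $v$;
2. decrease $\xi$ by one on an arc from $v$ to $u$;
3. replace $x$ by $x-\chi_u+\chi_v$, where $u\ne v$.

Each move changes $e$ by $\chi_v-\chi_u$. We regard the moves available at a state as the arcs of an auxiliary graph on $V$. The *length* $l_p(a)$ of a move $a$ is the change it causes in $L_p$. For a move from $u$ to $v$ and any $r\in\mathbf R^V$,
$$l_{p+r}(a)=l_p(a)+r(u)-r(v).\tag{2.2}$$

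**Lemma 2.5.** *A state is $p$-minimal if and only if all its moves satisfy $l_p\ge0$.*

*Proof.* The terms on the right of (2.1) can be minimized separately. Local minimality implies global minimality for a linear function on an interval, and also for $f[-p]$ by Corollary 2.2. The converse is clear. $\square$

## 3 A Successive Shortest Path Algorithm

The following procedure, taken from [10], removes the excess of a $p$-minimal state. Put $S^+=\{v\mid e(v)>0\}$ and $S^-=\{v\mid e(v)<0\}$.

**Algorithm: SSP**

While $e\ne\mathbf 0$, perform these steps.

> **S1:** Compute the $l_p$-distance $d(v)\in[0,+\infty]$ from $S^+$ to each $v$ in the auxiliary graph. Let $\lambda=\min_{t\in S^-}d(t)$.
>
> **S2:** Replace $p$ by $q=p+\min\{d,\lambda\}$, the minimum being taken coordinatewise.
>
> **S3:** Among the paths of $l_q$-length zero from $S^+$ to $S^-$, choose one, $P$, with the fewest moves. Carry out all its moves.

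**Lemma 3.1.** *Under (A), an iteration starting from a $p$-minimal state with $e\ne\mathbf 0$ is well defined. It produces a $q$-minimal state and reduces $\|e\|_1$ by two.*

*Proof.* For real $\mu\ge0$, put $p_\mu=p+\min\{d,\mu\}$. A move $a$ from $u$ to $v$ has $l_p(a)\ge0$ and $d(v)\le d(u)+l_p(a)$, so
$$\min\{d(v),\mu\}\le\min\{d(u),\mu\}+l_p(a).$$
By (2.2) and Lemma 2.5, the current state is $p_\mu$-minimal for every $\mu$. Compare it with the state $(\mathbf 0,\mathbf 0)$. Since $d=0$ on $S^+$,
$$f(\mathbf 0)\ \ge\ L_{p_\mu}(\xi,x)=L_p(\xi,x)+\sum_{t\in S^-}|e(t)|\min\{d(t),\mu\}.$$
As $S^-\ne\emptyset$ and $\mu$ is arbitrary, $\lambda$ is finite. Thus $q=p_\lambda$ is defined and the state is $q$-minimal.

By (2.2), the $l_q$-length of a path from $S^+$ to $S^-$ is its $l_p$-length minus $\lambda$. Therefore $P$ exists. It is a simple path, and each of its moves has $l_q=0$.

The moves of types 1 and 2 on $P$ involve distinct arcs of $G$, each with $\gamma_q=0$. Together they respect the bounds and leave $\sum_a\gamma_q(a)\xi(a)$ unchanged.

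Let $(u_1,v_1),\dots,(u_k,v_k)$ be the moves of type 3, in their order on $P$. The point $x$ minimizes $f[-q]$, and so does each $x-\chi_{u_i}+\chi_{v_i}$. For $j<i$, the point $x-\chi_{u_j}+\chi_{v_i}$ does not, since otherwise a move of length zero from $u_j$ to $v_i$ would shorten $P$. By Lemma 2.4, the new $x$ minimizes $f[-q]$.

The new pair is therefore a $q$-minimal state. Its excess has changed by $\chi_t-\chi_s$, where $s\in S^+$ and $t\in S^-$ are the ends of $P$. $\square$

Let $F\ge1$ bound the time for one evaluation of $f$, and let arithmetic operations and comparisons take unit time. There are at most $n^2+2m$ moves. We compute their lengths, run Dijkstra's algorithm, and find $P$ by breadth-first search on the moves with $l_q=0$. One iteration thus takes $\mathrm O(Fn^2+m)$ time.

## 4 A Capacity Scaling Algorithm

### 4.1 Algorithm Description

Assume (A), and let $f$ be scalable. Let $C\ge2$ be a given bound on $\|\underline c\|_\infty$, $\|\overline c\|_\infty$ and the $\ell_\infty$-diameter of $\operatorname{dom}f$.

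For $\alpha$ a power of two, let $I_\alpha$ be the instance on $G$ with bounds $\lceil\underline c/\alpha\rceil$ and $\lfloor\overline c/\alpha\rfloor$, arc costs $\gamma$, and boundary cost $f^\alpha/\alpha$. This boundary cost is M-convex, $I_\alpha$ satisfies (A), and $I_1$ is the original instance.

**Algorithm: capacity scaling**

> **S0:** Let $\alpha$ be the least power of two exceeding $C$. Set $(\xi,x):=(\mathbf 0,\mathbf 0)$ and $p:=\mathbf 0$.
>
> **S1:** If $\alpha=1$, output $\xi$ and stop. Otherwise halve $\alpha$ and double $\xi$ and $x$.
>
> **S2:** Set $\xi(a)$ to its lower bound in $I_\alpha$ if $\gamma_p(a)>0$, and to its upper bound in $I_\alpha$ if $\gamma_p(a)<0$. Apply a sweep to $x$ for the function $g=(f^\alpha/\alpha)[-p]$.
>
> **S3:** Run SSP on $I_\alpha$ from the current state and potential. Return to S1.

### 4.2 Correctness and Time Complexity

**Lemma 4.1.** *Whenever S1 is entered, $(\xi,x)$ is a $p$-minimal state of $I_\alpha$ with zero excess. Each run of SSP has at most $n(n-1)+m$ iterations.*

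*Proof.* The first assertion holds initially, because $(\mathbf 0,\mathbf 0)$ is the only state of $I_\alpha$ when $\alpha>C$. Suppose that it holds for $I_{2\alpha}$.

Doubling maps the states of $I_{2\alpha}$ bijectively onto those states of $I_\alpha$ whose entries are all even, and it doubles the Lagrangian. After S1, therefore, $(\xi,x)$ has zero excess and minimizes $L_p$ among the even states of $I_\alpha$. We apply this to each term of (2.1).

- If $\gamma_p(a)>0$, then $\xi(a)$ is the least even integer within its bounds. If $\gamma_p(a)<0$, it is the greatest. So S2 minimizes each arc term while changing $\xi(a)$ by at most one.
- The point $x$ minimizes $g$ among even vectors. By Lemma 2.3, the sweep takes it to a minimizer of $g$, at $\ell_1$-distance at most $2n(n-1)$.

After S2 the state is thus $p$-minimal in $I_\alpha$, and $\|e\|_1\le2n(n-1)+2m$. Both assertions follow from Lemma 3.1. $\square$

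**Theorem 4.2.** *Under (A), for scalable $f$, the capacity scaling algorithm finds an optimal flow in*
$$\mathrm O\big((n^2+m)(Fn^2+m)\log C\big)$$
*time. For $m=\mathrm O(n^2)$, as assumed in [10], this is $\mathrm O(Fn^4\log C)$.*

*Proof.* The algorithm stops at $\alpha=1$ with a $p$-minimal state of zero excess, so $\xi$ is optimal.

There are $\lfloor\log_2C\rfloor+1$ phases. We store $\alpha x$ along with $x$. Every comparison of $g$-values and every length of a move of type 3 then needs only $\mathrm O(1)$ values of $f$, at points differing from $\alpha x$ in at most two entries. In each phase, S1 and S2 take $\mathrm O(Fn^3+m)$ time. By Lemma 4.1, S3 takes $\mathrm O((n^2+m)(Fn^2+m))$ time. $\square$

The theorem is now proved. We close with two remarks on its scope.

**Remark 4.3.** The bound persists for arbitrary $\underline c\le\overline c$, with infeasibility detected. Let $K$ be large.

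- Replace an arc with $\underline c>0$ by two parallel arcs, with ranges $[0,\underline c]$ and $[0,\overline c-\underline c]$ and costs $\gamma-K$ and $\gamma$.
- Replace an arc with $\overline c<0$ by two parallel arcs, with ranges $[\overline c,0]$ and $[\underline c-\overline c,0]$ and costs $\gamma+K$ and $\gamma$.

The new instance satisfies (A). Its feasible flows that carry the full amount on the first arc of every pair correspond to the original feasible flows. Each unit of shortfall costs $K$. For large $K$, an optimum therefore either solves the original problem or shows it infeasible.

No value of $K$ is needed. Store numbers as $r+sK$ and compare the pairs $(s,r)$ lexicographically. The bound on the number of operations is independent of $K$, so this reproduces the run for every sufficiently large $K$.

**Remark 4.4.** The proof also covers the algorithm as formulated in [10], with the potential terms in its reduced lengths multiplied by $\alpha$. In our units, that algorithm differs in that S2 selects a minimizer of $g$ within $\ell_\infty$-distance $n-1$ of $x$. Such a minimizer exists by Lemma 2.3, applied to $g$ and to $z\mapsto g(-z)$. By $(*)$, one is found by a sweep for the restriction of $g$ to $\{z\mid z\le x+(n-1)\mathbf 1\}$, which still satisfies (M-EXC). Any such choice moves $x$ by at most $n(n-1)$ in the $\ell_1$-norm, so Lemma 4.1 and Theorem 4.2 apply unchanged.
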